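# Pólya for Born-Infeld: When Does Persistently Bouncing Energy-Conserving Descent Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouncing Born-Infeld (BBI) descent is a frictionless optimizer whose outcomes are predicted from phase space volume. We ask whether it converges when its bounces are never switched off. We work in continuous time, with a nonnegative real-analytic loss in $n\ge2$ variables, a bounded accessible region at a regular energy, and independent, bounded, randomized intervals between bounces. The trajectory converges almost surely if and only if some accessible zero of the loss is non-isolated or has at least three vanishing Hessian eigenvalues. These zeros then form the support of the limit. Otherwise the trajectory revisits the whole accessible region forever. When all zeros are nondegenerate, we find the limiting law of the minimum returned at small tolerance. It corrects the volume weights by a factor lying between the harmonic and geometric means of the Hessian eigenvalues. With degenerate zeros, the minimum selected almost surely can carry a vanishing share of the volume.

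## 1. Introduction and Summary

An optimizer for a non-convex loss $V\ge0$ has to leave bad regions and stay in good ones. De Luca & Silverstein (2022) proposed to do both without friction. Their BBI algorithm follows a particle of fixed energy with speed limit $\sqrt V$, and promotes mixing by randomizing its direction. The phase space density grows like $V^{-n/2}$ at small loss. From this they predict that a minimum with Hessian $A$ is found with probability proportional to $(\det A)^{-1/2}$.

The volume near every zero of $V$ is infinite, however, and a bounce can send the particle back uphill at any depth. So if the bounces go on forever, does the particle settle, and where?

A geometric picture suggests what to expect. At small loss, trajectories are approximately geodesics of the metric $|d\Theta|^2/V$. For $V=|\Theta|^2$ this metric is a cylinder, along which a random walk always returns. For $V=|\Theta|^4$, inversion turns it into flat $\mathbb R^n$ with the minimum at infinity. There a random walk escapes exactly when $n\ge3$ (Pólya, 1921). We show that for an isolated analytic minimum, the dimension that matters is that of the Hessian's kernel. Stiff directions do not count, and no amount of flatness in two directions replaces a third.

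Our **contributions**, under assumptions (A1)–(A2) of §2, are a complete convergence criterion (Theorem 3.1) and a selection law for nondegenerate minima (Theorem 4.1). Table 1 summarizes them. They concern the continuum dynamics with bounces that ignore progress, a regime in which phase space volume is invariant.

**Table 1.** Volume versus dynamics, under (A1)–(A2).

| Accessible zero | Nearby volume | In the support of a limit? |
|---|---|---|
| Isolated, Hessian corank 0, 1 or 2 | Infinite | No |
| Isolated, Hessian corank at least 3 | Infinite | Yes |
| Non-isolated | Infinite | Yes |

Later work used the volume formula for optimization (De Luca et al., 2023) and sampling (Robnik et al., 2023). Sun et al. (2026) computed hitting times for energy-conserving descent in one dimension with $\min V>0$.

The closest convergence theorem we know is that of Benaïm & Miclo (2024), for the diffusion with generator $V\Delta-\beta\nabla V\cdot\nabla$ and a Morse loss on a compact manifold. It converges for $\beta>n/2-1$ and is positive recurrent for $\beta<n/2-1$. Its invariant density is $V^{-1-\beta}$, so BBI corresponds to the critical value between these regimes. There the type of singularity decides the outcome, and we treat all analytic singularities. Related diffusions model minibatch noise (Wojtowytsch, 2021). For slowly annealed Langevin dynamics, local volume does govern selection among singular minima (Wang & Zhu, 2026), in contrast to §5.1 below.

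## 2. Bouncing Born-Infeld Dynamics as a Reversible Walk

Between bounces the particle follows

$$
\dot\Theta=\frac VE\,\Pi,\qquad \dot\Pi=-\frac{\nabla V}2\Big(\frac EV+\frac VE\Big),\qquad V(V+\Pi^2)=E^2. \tag{1}
$$

At time zero and at each bounce, the direction $u$ of $\Pi$ is drawn uniformly and independently. We call the motion between two bounces a *flight*. Throughout we assume:

**(A1)** $V:\mathbb R^n\to[0,\infty)$ is real analytic and $n\ge2$. The particle starts in a bounded connected component $M$ of $\{0<V\le E\}$, with $\nabla V\ne0$ on $M\cap\{V=E\}$. The set $Z=\overline M\setminus M$ of *accessible zeros* is nonempty.

**(A2)** Flight durations $\tau$ are independent with a common law $\nu$ on $(0,T]$. This law dominates a positive multiple of Lebesgue measure on some interval $(0,t_0)$.

For example, one may use a fixed period $T$, replaced with arbitrarily small positive probability by a uniform time in $(0,T)$. Write $M^\circ=M\cap\{V<E\}$, which is open and connected, and $M'=M\cap\{V<E/2\}$. Positive constants $c,C$ may change from line to line.

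Since $V\ge0$ is smooth, $|\nabla V|\le C\sqrt V$ on bounded sets, so $\sqrt V$ is Lipschitz there. Also $|\dot\Theta|^2=V(1-V^2/E^2)$. Hence $|d\log V/dt|\le C$, and there is $\Lambda>1$ such that during any flight from $x$,

$$
\Lambda^{-1}\le V(\Theta)/V(x)\le\Lambda,\qquad |\Theta-x|\le C\sqrt{V(x)}. \tag{2}
$$

In particular the motion exists for all time. The flow preserves the Liouville measure $\mu(dx)\,du$, where $du$ is the uniform probability on directions and

$$
\mu(dx)=V^{-n/2}\,(1-V^2/E^2)^{(n-2)/2}\,dx .
$$

Let $X_k$ be the position after $k$ flights and $P$ its transition kernel. Reversing $\Pi$ reverses a flight, so $\mu(dx)P(x,dy)$ is symmetric. Define

$$
\mathcal E(f,g)=\tfrac12\iint (f(y)-f(x))(g(y)-g(x))\,\mu(dx)P(x,dy),\qquad \mathcal E(f)=\mathcal E(f,f).
$$

Then $\mathcal E(f,g)=\int g\,(f-Pf)\,d\mu$ whenever $g(x)(f(y)-f(x))$ is integrable. For smooth $f$, Cauchy–Schwarz along a flight and Liouville invariance give

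$$
\mathcal E(f)\le\frac{\mathbb E\tau^2}{2n}\int_M|\nabla f|^2\,w\,dx,\qquad w\equiv V^{1-n/2}. \tag{3}
$$

The weight $w$ acts as a conductivity. It has one more power of $V$ than the volume density.

**Lemma 2.1.** *There are $\delta,c>0$ such that, for $x\in M'$, the law $P(x,\cdot)$ dominates $c$ times the uniform law on $B_x=B(x,\delta\sqrt{V(x)})$. For compact $K\subset M$ and $L\subset M^\circ$, there are $k$ and $c'>0$ with $P^k(x,dy)\ge c'1_L(y)\,dy$ for all $x\in K$.*

The proof is in §A.1. We use two consequences.

**(I)** If a bounded $h\ge0$ satisfies $Ph=h$ and vanishes at one point, then $h\equiv0$. Indeed, the lemma gives $h=0$ almost everywhere. It also gives, for each $x$, some $P^k(x,\cdot)$ with an absolutely continuous part of mass at least $c$, where $c$ is independent of $x$. So $\sup h\le(1-c)\sup h$.

**(II)** Almost surely, either $V(X_k)\to0$ or the walk visits every nonempty open subset of $M$ infinitely often. This follows from the conditional Borel–Cantelli lemma along the visits to a compact set.

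We also need a converse to (3), obtained by local averaging as in the comparison of manifolds with networks (Kanai, 1986). Shrink $\delta$ so that $V/V(x)\in[\frac12,\frac32]$ on $B_x$. Call $f$ a *test function* if it is bounded and measurable with compact support in $M$. Fix a smooth probability density $\eta$ supported in the unit ball, and set

$$
\tilde f(x)=\int f\big(x+\delta\sqrt{V(x)}\,y\big)\,\eta(y)\,dy,\qquad x\in M'.
$$

This function is smooth and vanishes near $Z$. Its averaging kernel is $O(V^{-n/2})$. The $x$-gradient of the kernel is $O(V^{-(n+1)/2})$ and has integral zero. So at $x$, the quantity $|\tilde f-f|^2+V|\nabla\tilde f|^2$ is at most $C$ times the mean of $|f(\cdot)-f(x)|^2$ over $B_x$. Lemma 2.1 then yields

$$
\int_{M'}|\tilde f-f|^2\,d\mu+\int_{M'}|\nabla\tilde f|^2\,w\,dx\le C\,\mathcal E(f). \tag{4}
$$

## 3. Recurrence and Convergence: Three Flat Directions

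Call $z\in Z$ a **trap** if it is not an isolated zero of $V$, or if $\dim\ker\nabla^2V(z)\ge3$.

**Theorem 3.1.** *Assume (A1)–(A2), and start from any $x\in M$.*

*(a) If there is no trap, then almost surely $\Theta(t)$ visits every nonempty open subset of $M$ at arbitrarily late times. In particular, $\liminf V(\Theta(t))=0$ and $\limsup V(\Theta(t))=E$.*

*(b) If there is a trap, then almost surely $\Theta(t)$ converges to a trap $\Theta_\infty$. Every neighborhood $U$ of every trap satisfies*

$$
\mathbb P_x(\Theta_\infty\in U)>0,\qquad \sup_{y\in M}\mathbb P_y(\Theta_\infty\in U)=1 .
$$

We prove (a) in §3.1 and (b) in §§3.2–3.3.

### 3.1 Minima That Release the Particle

**Proposition 3.2.** *If $z\in Z$ is not a trap, then $\mathbb P_x(X_k\to z)=0$ for every $x$.*

*Proof.* Let $d\le2$ be the corank at $z$. The analytic splitting lemma gives local coordinates $(a,b)\in\mathbb R^d\times\mathbb R^{n-d}$ in which $V=g(a)+|b|^2$. The zero is isolated, so Łojasiewicz's inequality gives $g(a)\ge c|a|^{2N}$ for some $N$. We claim that for small $r$,

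$$
\int_{|(a,b)|<r}w\le Cr^2\log(1/r). \tag{5}
$$

If $n=2$, then $w=1$. If $n\ge3$ and $d\le1$, the bound $w\le|b|^{2-n}$ gives $O(r^2)$. If $n\ge3$ and $d=2$, then

$$
\int_{|b|<1}(c|a|^{2N}+|b|^2)^{1-n/2}\,d^{n-2}b\le C\log(1/|a|),
$$

and integration over $|a|<r$ gives (5).

Take a smooth $\zeta$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Put

$$
\phi=\frac1H\sum_{j=j_0}^{j_1}\frac{\zeta(2^j|(a,b)|)}j,\qquad H=\sum_{j=j_0}^{j_1}\frac1j .
$$

The gradients of the summands live on disjoint shells. By (3) and (5), $\mathcal E(\phi)\le C/H$, which tends to zero as $j_1\to\infty$.

Fix an open ball $B$ about $z$ with $\overline B\setminus\{z\}\subset M^\circ$, and choose $j_0$ so that $\phi$ is supported in $B$. Let $B'$ be a ball about $z$ on which $\phi=1$. Let $h(x)$ be the probability that the walk reaches $B'$ before $M\setminus B$. The function $\phi-h$ vanishes outside $B\setminus B'$, and on that set $Ph=h$. Thus $\mathcal E(h,\phi-h)=0$, and

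$$
\int_{M\setminus B}Ph\,d\mu=\mathcal E(h,h-1)=\mathcal E(h)\le\mathcal E(\phi).
$$

The probability of staying in $B$ from step one onward and converging to $z$ is at most $Ph(x)$. It is therefore zero for almost every $x\notin B$.

Start from an absolutely continuous law on $M\setminus B$. Every $X_k$ then has an absolutely continuous law, by invariance of $\mu$. Decomposing at the last visit to $M\setminus B$ shows that $X_k\to z$ has probability zero. By (I), this holds from every point. ∎

If there are no traps, $Z$ is finite. By (2), $V(X_k)\to0$ would then force convergence to a point of $Z$. Proposition 3.2 excludes this, and (II) proves Theorem 3.1(a).

### 3.2 Minima That Hold the Particle

Every trap has a nearby channel of finite resistance. Write $J_\Gamma$ for the absolute Jacobian determinant of a map $\Gamma$.

**Lemma 3.3.** *Let $U$ be a neighborhood of a trap. There are a ball $O\subset\mathbb R^{n-1}$, an integer $N\ge2$ and an injective analytic map $\Gamma:(0,t_1]\times O\to U\cap M'$ such that*

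$$
|\partial_t\Gamma|\le C,\qquad V(\Gamma)\asymp t^N,\qquad w(\Gamma)\,J_\Gamma\ge c .
$$

*Proof.* Suppose first that the trap is isolated, so that a punctured ball about it lies in $M$. Center linear coordinates $(a,b)\in\mathbb R^3\times\mathbb R^{n-3}$ at it, with $\mathbb R^3$ in the Hessian's kernel. The function $V(a,0)$ is nonnegative and has no terms of degree at most two, so it is $O(|a|^4)$. Since $\sqrt V$ is Lipschitz, $V\le C(|a|^4+|b|^2)$. Set

$$
\Gamma(t,v)=(t,\;tv_1,\;tv_2,\;t^2v_3,\dots,t^2v_{n-1}).
$$

Then $J_\Gamma=t^{2n-4}$ and $V(\Gamma)\le Ct^4$, so $w(\Gamma)\ge ct^{4-2n}$.

Suppose next that the trap is non-isolated. Take a ball $B\subset U\cap\{V<E/2\}$ about it. The set $Z\cap B$ is semianalytic, hence a locally finite union of analytic submanifolds (Bierstone & Milman, 1988). There are two cases.

*Dimension at most $n-2$.* Then $B\setminus Z$ is connected. The set $M\cap B$ is nonempty, open and closed in it, so the two are equal. Hence $Z\cap B=\{V=0\}\cap B$, which is not discrete and so contains an analytic arc. Write part of this arc as a graph $\gamma$ over the first coordinate, and set

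$$
\Gamma(t,v)=\gamma(v_1)+t\,(0,1,v_2,\dots,v_{n-1}).
$$

Then $J_\Gamma=t^{n-2}$ and $V(\Gamma)\le Ct^2$, so $w(\Gamma)\ge ct^{2-n}$.

*Dimension $n-1$.* Near some point of $Z\cap B$, the set $\{V=0\}$ is an analytic hypersurface with at least one side in $M$. Write it as a graph $(v,\varphi(v))$, and set $\Gamma=(v,\varphi(v)\pm t)$ on that side. Then $J_\Gamma=1$, $V(\Gamma)\le Ct^2$ and $w\ge c$.

In all cases $V\circ\Gamma$ is analytic up to $t=0$, is $O(t^2)$, and is not identically zero. So it equals $t^Ng(t,v)$ with $N\ge2$ and $g(0,\cdot)\not\equiv0$. Shrinking $O$ and $t_1$ gives $g\asymp1$ and places the image in $U\cap M'$. ∎

**Proposition 3.4.** *For each neighborhood $U$ of a trap and each $\varepsilon>0$, there is a probability measure $\rho$ on $U\cap M$ with $\sum_{k\ge0}\rho P^k\le\varepsilon\mu$.*

*Proof.* Let $\rho_t$ be the image under $\Gamma$ of the uniform law on $[t/2,t]\times O$. Its density $g=d\rho_t/d\mu$ is a test function, and on its support $g\le Ct^{-1}V/(wJ_\Gamma)\le Ct$.

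For a test function $f$, the function $\tilde f(\Gamma(s,v))$ vanishes for small $s$. Cauchy–Schwarz in $s$ and a change of variables give, for $s\le t$,

$$
\int_O\tilde f(\Gamma(s,v))^2\,dv\le Ct\int_{M'}|\nabla\tilde f|^2\,w\,dx .
$$

Combine this with (4) and $g\le Ct$. With inner products taken in $L^2(\mu)$, we obtain

$$
\langle f,g\rangle^2\le\int f^2\,d\rho_t\le C_1t\,\mathcal E(f),
$$

where $C_1$ is independent of $t$. By density this holds for all $f\in L^2(\mu)$.

Take $f=\sum_k\lambda^kP^kg$ with $0<\lambda<1$. Then $\langle f,g\rangle=(1-\lambda)\|f\|^2+\lambda\mathcal E(f)$, so $\langle f,g\rangle\le C_1t/\lambda$. Letting $\lambda\uparrow1$ and writing $G=\sum_kP^k$ gives $\int Gg\,d\rho_t\le C_1t$.

The set $S=\{Gg\le2C_1t\}$ therefore has $\rho_t(S)\ge\frac12$. The bound $G(g1_S)\le2C_1t$ holds on $S$, and hence everywhere, by stopping at the first entrance to $S$. Let $\rho$ be $\rho_t$ conditioned on $S$. Reversibility gives $\sum_k\rho P^k\le4C_1t\,\mu$, and we take $t$ small. ∎

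### 3.3 Convergence to a Single Point

Proposition 3.4 will give $V\to0$. We must also prevent endless wandering along $Z$, which may be singular. Resolution of singularities yields the following Hardy inequality, proved in §A.2.

**Lemma 3.5.** *There are $\alpha\in(0,1]$ and $\varepsilon_0>0$ such that $\int V^{1-\alpha}f^2\,d\mu\le C\mathcal E(f)$ for all test functions supported in $\{V\le\varepsilon_0\}$.*

Let $S_j=M\cap\{V\le\Lambda^{-j}\}$, and call $R_j=S_j\setminus S_{j+1}$ *level $j$*. A *$j$-excursion* is a finite segment of the walk that stays in $S_j$ and has both endpoints in $R_j$. It is *long* if these endpoints are more than $\Lambda^{-\alpha j/4}$ apart. Set

$$
e_j=\sum_{l\ge0}\int\mu(dx)\,\mathbb P_x(X_0,\dots,X_l\text{ is a long }j\text{-excursion}).
$$

**Lemma 3.6.** *For large $j$ and $\varepsilon=\Lambda^{-j}$, we have $e_j\le C\varepsilon^{-1-n/2}\exp(-c\varepsilon^{-\alpha/4})$.*

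*Proof.* We use the exponential weights of Davies (1987). For a vector $p$ of length $c_0\varepsilon^{-\alpha/2}$, with $c_0$ small, define

$$
Q(x,dy)=1_{S_j}(x)\,e^{p\cdot(y-x)}\,1_{S_j}(y)\,P(x,dy).
$$

By (2), $|p\cdot(y-x)|\le1$ on these steps. Let $f\ge0$ be a test function supported in $S_j$. In $\langle f,Qf\rangle$, symmetry replaces the exponential by a hyperbolic cosine. Using $2f(x)f(y)\le f(x)^2+f(y)^2$ and (2), we get

$$
\langle f,Qf\rangle\le\langle f,Pf\rangle+C|p|^2\int Vf^2\,d\mu .
$$

By Lemma 3.5 the last integral is at most $C\varepsilon^\alpha\mathcal E(f)$. So for small $c_0$,

$$
\langle f,f-Qf\rangle\ge\tfrac12\mathcal E(f)\ge c\varepsilon\int_{R_j}f^2\,d\mu .
$$

Apply this to $f=\sum_{l=0}^LQ^l1_{R_j}$, which is a test function by (2). Since $f-Qf\le1_{R_j}$, we find $c\varepsilon\int_{R_j}f^2d\mu\le\int_{R_j}f\,d\mu$. Cauchy–Schwarz gives

$$
\int_{R_j}f\,d\mu\le\frac{\mu(R_j)}{c\varepsilon}\le C\varepsilon^{-1-n/2}.
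$$

As $L\to\infty$, the left side counts all $j$-excursions with weight $e^{p\cdot(X_l-X_0)}$. A long excursion has weight at least $\exp(c_0\varepsilon^{-\alpha/4}/\sqrt n)$ for one of the $2n$ choices of $p$ along the coordinate axes. Summing over these choices proves the lemma. ∎

*Proof of Theorem 3.1(b).* Consider a segment of the walk that lies in $S_J$ and contains no long excursion. Choose a time at which its level is smallest. From there, move forward to the segment's last visit to that level, take one more step, and repeat. Each level contributes at most one excursion and one step. The same decomposition works backward in time. So the distance between the segment's endpoints is at most

$$
d_J=2\sum_{j\ge J}\big(\Lambda^{-\alpha j/4}+C\Lambda^{-j/2}\big), \tag{6}
$$

which tends to zero as $J\to\infty$.

Fix a trap $z$ and $r>0$. Choose $J$ with $d_J<r$ and $\sum_{j\ge J}e_j\le1$. Start from the measure $\rho$ of Proposition 3.4 for $B(z,r)$ and a given $\varepsilon$.

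Each compact subset of $M$ has a finite expected number of visits, so $V(X_k)\to0$ almost surely. The expected number of long excursions at levels $j\ge J$ is at most $\varepsilon$, so there are finitely many. By (6), $(X_k)$ is Cauchy, and by (2), $\Theta(t)$ converges to the same point of $Z$.

Applying (I) to the probability of non-convergence extends this to every starting point. Non-traps are isolated and hence countable, so Proposition 3.2 shows that the limit is a trap.

Under $\rho$, with probability at least $1-\varepsilon\,(1+\mu(M\setminus S_J))$, the walk stays in $S_J$ and has no long excursion. In that event $|\Theta_\infty-z|<2r$. Since $r$ and $\varepsilon$ are arbitrary, $\sup_y\mathbb P_y(\Theta_\infty\in U)=1$. Positivity at every starting point follows from (I). ∎

## 4. Selection Among Nondegenerate Minima: Conductance Versus Volume

Suppose now that all accessible zeros $z_I$ have positive definite Hessians $A_I$. The trajectory does not converge, but it reaches every tolerance. Stop it when $V$ first equals $\varepsilon$, and let $p_I(\varepsilon)$ be the probability that $z_I$ is then the nearest zero.

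**Theorem 4.1.** *Assume (A1)–(A2), with all accessible zeros nondegenerate. For each fixed starting point, as $\varepsilon\to0$,*

$$
p_I(\varepsilon)=\frac{\kappa(A_I)\,(\det A_I)^{-1/2}}{\sum_J\kappa(A_J)\,(\det A_J)^{-1/2}}+O\Big(\frac1{\log(1/\varepsilon)}\Big).
$$

*The factor $\kappa(A)$, defined in (9), depends only on $A$ and $\nu$. It satisfies*

$$
\frac n{\operatorname{tr}A^{-1}}\le\kappa(A)\le(\det A)^{1/n}, \tag{7}
$$

*and the upper bound is attained exactly when $A$ is a multiple of the identity.*

### 4.1 The Quadratic Model

Let $V_0=\frac12\theta^{\mathsf T}A\theta$. With $p=\Pi/E$, the small-loss form of (1) is

$$
\dot\theta=V_0\,p,\qquad \dot p=-\frac{\nabla V_0}{2V_0},\qquad V_0|p|^2=1 . \tag{8}
$$

This is the flow of the Hamiltonian $\sqrt{V_0}\,|p|$. It commutes with dilations and conserves $D=\theta\cdot p$, since $\dot D=1-1=0$.

Write $\theta=e^{-s}\omega$ with $|\omega|=1$, and put $q=V_0(\omega)$ and $u=p/|p|$. Then

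$$
D=\frac{\omega\cdot u}{\sqrt q},\qquad \dot s=-qD .
$$

The pair $(\omega,u)$ evolves autonomously and preserves $q^{-n/2}d\omega\,du$. Write $[\,\cdot\,]$ for integration against $q^{-n/2}d\omega\,du\,\nu(d\tau)$, and $\Delta$ for the increment over one flight.

We correct $s$ to a martingale in the usual way (cf. Kipnis & Varadhan, 1986). Let $\bar P$ be the transition kernel of $\omega$. The drift $b(\omega)=\mathbb E_\omega\Delta s$ is Lipschitz, and it has stationary mean zero by reversibility. The proof of Lemma 2.1 also applies to (8), so $\bar P$ satisfies Doeblin's condition on the sphere. Hence $\|\bar P^kb\|_\infty\le C\lambda^k$ for some $\lambda<1$.

Smoothness of the flow bounds the Lipschitz constant of $\bar P^kb$ by $C^{k+1}$. Interpolating between these two bounds shows that $\chi=\sum_k\bar P^kb$ is Hölder, with some exponent $\beta\in(0,1)$. The function $\psi=s+\chi(\omega)$ satisfies $\mathbb E_\omega\Delta\psi=0$.

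The variance $v(\omega)=\mathbb E_\omega(\Delta\psi)^2$ is continuous. It is positive, because the law of a step dominates a multiple of the uniform law on a ball, and $\psi$ is not constant on any ball. Define

$$
\sigma(A)=\tfrac12[(\Delta\psi)^2],\qquad \kappa(A)=\frac{\sigma(A)\sqrt{\det A}}{C_0},\qquad C_0=\frac{2^{n/2-1}\,|S^{n-1}|\,\mathbb E\tau^2}{2n}. \tag{9}
$$

*Proof of (7).* The increment $\Delta\psi$ has mean zero given the initial angle. By reversibility it also has mean zero given the final angle. So $[\Delta\psi\,\Delta\chi]=0$, and

$$
[(\Delta\psi)^2]\le[(\Delta s)^2]\le\mathbb E\tau^2\,[\dot s^2]=\frac{\mathbb E\tau^2}n\int q^{1-n/2}\,d\omega. \tag{10}
$$

For the lower bound we project onto the conserved charge, as in Mazur (1969). Since $D$ is odd in $u$ and conserved by a measure-preserving flow, $[\tau D\,\Delta\chi]=0$. Therefore

$$
[\tau D\,\Delta\psi]=\mathbb E\tau^2\,[D\dot s]=-\frac{\mathbb E\tau^2}n\int q^{-n/2}d\omega,\qquad [\tau^2D^2]=\frac{\mathbb E\tau^2}n\int q^{-1-n/2}d\omega .
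$$

Let $Y_a$ be the spherical average of $(\omega^{\mathsf T}A\omega)^{-a}$. Cauchy–Schwarz and (10) give

$$
Y_{n/2}^2/Y_{n/2+1}\le\sigma/C_0\le Y_{n/2-1}.
$$

A Gaussian integral in polar coordinates gives $Y_{n/2}=(\det A)^{-1/2}$. Differentiating this along $A+t\,\mathrm{Id}$ gives $Y_{n/2+1}=Y_{n/2}\operatorname{tr}(A^{-1})/n$. Jensen's inequality gives $Y_{n/2-1}\le Y_{n/2}^{1-2/n}$. Together these prove (7).

For scalar $A$ the two bounds coincide. Conversely, equality in (10) forces $\dot s=-qD$ to be constant on almost every flight. Since $D$ is conserved and almost everywhere nonzero, $q$ is then constant on the sphere, and $A$ is scalar. ∎

### 4.2 From the Model to the Full Landscape

Let $\psi_I$ be the function $\psi$ for $A_I$, centered at $z_I$ and smoothly cut off outside a small ball about $z_I$. Put $g_I=P\psi_I-\psi_I$ and $\sigma_I=\sigma(A_I)$.

Consider a flight from $x=z_I+r\omega$, and rescale lengths by $r$. By (2) it stays in a fixed annulus, on which $r^{-2}V(z_I+r\xi)=V_0(\xi)+O(r)$ in $C^2$. So the rescaled flights of (1) and (8) with the same $(u,\tau)$ differ by $O(r)$. Consequently $\psi_I$ has bounded increments, and near $z_I$,

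$$
g_I=O(r^\beta),\qquad \mathbb E_x(\Delta\psi_I)^2=v(\omega)+O(r^\beta),\qquad d\mu=(1+O(r))\,q^{-n/2}ds\,d\omega. \tag{11}
$$

Since $g_I$ vanishes near the other zeros, it is $\mu$-integrable. To compute its integral, take a smooth $F$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Symmetry and Taylor expansion give

$$
\int F(\psi_I/L)\,g_I\,d\mu=-\frac1{2L}\int F'(\psi_I/L)\,\mathbb E_x(\Delta\psi_I)^2\,d\mu+O(1/L).
$$

Here the Taylor remainder is $O(L^{-2})$ on a set of measure $O(L)$. Letting $L\to\infty$ and using (11), we obtain

$$
\int g_I\,d\mu=\tfrac12\int v\,q^{-n/2}\,d\omega=\sigma_I .
$$

Thus $g=\sigma_Jg_I-\sigma_Ig_J$ has integral zero. In §A.3 we deduce that $f-Pf=g$ has a bounded solution $f$. The function

$$
h=\sigma_J\psi_I-\sigma_I\psi_J+f
$$

then satisfies $Ph=h$.

Let $N$ be the number of the flight during which $V$ first equals $\varepsilon$. It is almost surely finite by Theorem 3.1(a), and the martingale $h(X_{k\wedge N})$ is bounded by (2). For small $\varepsilon$, the value $\psi_I(X_N)$ is $\frac12\log(1/\varepsilon)+O(1)$ if the run stops near $z_I$, and zero otherwise. Optional stopping gives

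$$
(\sigma_Jp_I-\sigma_Ip_J)\log(1/\varepsilon)=O(1).
$$

Summing over $J$ completes the proof of Theorem 4.1. ∎

## 5. Examples

### 5.1 The Minimum With Less Volume Always Wins

In $\mathbb R^3$, fix $e\ne0$ and take

$$
V(\Theta)=\big((\theta_1^2+\theta_2^2)^5+\theta_3^2\big)\,|\Theta-e|^4 .
$$

Choose a regular energy at which both zeros are accessible. The set $\{V<\varepsilon\}$ has Lebesgue measure $\asymp\varepsilon^{7/10}$ near $0$ and $\asymp\varepsilon^{3/4}$ near $e$. So $\{V>\varepsilon\}$ has phase space volume $\asymp\varepsilon^{-4/5}$ near $0$ and $\asymp\varepsilon^{-3/4}$ near $e$. The share belonging to $e$ tends to zero.

The coranks at $0$ and $e$ are $2$ and $3$. By Theorem 3.1, $\Theta(t)\to e$ almost surely. A run stopped at tolerance $\varepsilon$ therefore also ends near $e$ with probability tending to one.

### 5.2 Two-Dimensional Multi-Basin Functions

For $n=2$ and Hessian eigenvalues $m_1^2,m_2^2$, the weight in Theorem 4.1 satisfies

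$$
\frac{2m_1m_2}{m_1^2+m_2^2}\le\frac{\kappa(A)}{\sqrt{\det A}}\le1 .
$$

As $\varepsilon\to0$, all round minima become equally likely, whatever their widths. Each is more likely than any elongated minimum, however flat.

For the nearly round basins of De Luca & Silverstein (2022, §4.3), placed at zero loss, the limiting odds are therefore close to $1$, while the volume ratio is $1.93$. Their experiment used progress-dependent bounces and a positive shift of the loss, so it lies outside our assumptions.

### 5.3 Squaring the Loss

Replacing $(V,E)$ by $(V^2,E^2)$ preserves (A1) and makes the Hessian vanish at every zero. For $n\ge3$, every accessible zero becomes a trap, so BBI converges almost surely to a global minimizer. This gives rigorous support to the proposal of De Luca et al. (2023) to use a power of the loss greater than one. For $n=2$ with isolated zeros, no integer power produces convergence.

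## 6. Discussion

Under persistent bounces, the outcome is governed by the conductivity $V^{1-n/2}$ rather than the volume density $V^{-n/2}$. Overparameterized losses with a continuum of accessible zeros are on the convergent side. They also retain a memory of initialization: if there are at least two traps, Theorem 3.1(b) shows that the law of the limit depends on the starting point.

Our constants are not uniform in the dimension, and we have not treated finite step sizes, minibatches or exactly periodic bounces. Nor do we treat the original algorithm's option of bouncing only when progress stalls. That rule depends on the past, so the reversible description of §2 does not apply to it. Theorem 3.1(a) shows that some departure from the regime studied here is necessary for convergence to a nondegenerate minimum.

## A. Appendix: Further Details of the Proofs

### A.1 Local Spreading of a Flight

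We prove Lemma 2.1. Fix $E'<E$ and $x\in M$ with $V(x)\le E'$. Put $\Theta=x+\sqrt{V(x)}\,\xi$ and $W(\xi)=V(\Theta)/V(x)$. Equation (1) becomes

$$
\ddot\xi=\frac{\dot\xi\cdot\nabla W}W\,\dot\xi-\frac12\Big(1+\frac{V(x)^2W^2}{E^2}\Big)\nabla W,\qquad \xi(0)=0,\quad\dot\xi(0)=au,
$$

where $a=(1-V(x)^2/E^2)^{1/2}$ is bounded below.

Uniformly in $x$, we have $W(0)=1$, $|\nabla W(0)|\le C$, and $|\nabla^2W|\le C$ on the unit ball. The right side is therefore uniformly $C^1$ for small $\xi$ and bounded $\dot\xi$. It follows that the map $tu\mapsto\xi(t,u)$ has derivative $a\,\mathrm{Id}+O(t)$. On a small fixed ball it is uniformly bi-Lipschitz, and its image contains a fixed ball about $0$.

By (A2), the law of $\tau u$ dominates a multiple of Lebesgue measure near $0$. This proves the first assertion, and its analogue on every set $M\cap\{V\le E'\}$. Chaining balls in the connected set $M^\circ$ proves the second assertion when $K\subset M^\circ$. A common $k$ can be used, since the walk may linger in any ball of the chain.

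At a point with $V=E$, we have $\dot\Theta=0$ and $\ddot\Theta=-\nabla V\ne0$, so the trajectory enters $M^\circ$ immediately. By continuity, flights from nearby points with durations in a suitable subinterval of $(0,t_0)$ end in a fixed compact subset of $M^\circ$. Compactness of $K$ finishes the proof. ∎

### A.2 The Hardy Inequality

We prove Lemma 3.5 using the theorem of Hironaka (1964), in the following form (Watanabe, 2009, Theorem 2.3). Each zero of $V$ has a neighborhood $U$ and a proper analytic map $\pi$ from an $n$-dimensional analytic manifold to $U$, which is an isomorphism over $\{V\ne0\}$. About each point of the manifold there are coordinates in which $V\circ\pi$ and the Jacobian of $\pi$ are monomials times nonvanishing functions.

By compactness, finitely many such charts $[-1,1]^n$ have half-size cubes whose images cover all points of $M$ near $Z$. In each chart,

$$
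V\circ\pi\asymp\prod_i|y_i|^{N_i},\qquad (w\circ\pi)\,J_\pi\asymp\prod_i|y_i|^{b_i},\qquad b_i\in\mathbb R .
$$

Choose $\alpha\in(0,1]$ with $\alpha\sum_iN_i\le1$ in every chart. Then

$$
(V\circ\pi)^{-\alpha}\le C\Big(1+\sum_{i:\,N_i>0}|y_i|^{-1}\Big).
$$

For any real $b$ and any $\varphi\in C_c^\infty(0,1)$,

$$
\int_0^1\varphi^2\,y^{b-1}dy\le C_b\int_0^1\varphi'^2\,y^b\,dy. \tag{12}
$$

To see this, choose $\gamma\in[b,b+1]$ with $\gamma\ne1$. Then apply Hardy's inequality $\int\varphi^2y^{\gamma-2}\le4(\gamma-1)^{-2}\int\varphi'^2y^\gamma$, noting that $y^{b-1}\le y^{\gamma-2}$ and $y^\gamma\le y^b$.

Let $F$ be smooth with compact support in $M\cap\{V<3\varepsilon_0\}$. In each chart, multiply $F\circ\pi$ by a cutoff that is supported inside the cube and equals one on the half-size cube. The product vanishes near $\{y_i=0\}$ whenever $N_i>0$. Apply (12) in each such variable, on both sides of zero, and integrate over the other variables. Using $|\nabla(F\circ\pi)|\le C|\nabla F|\circ\pi$ and summing over charts gives

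$$
\int V^{-\alpha}F^2w\,dx\le C\int|\nabla F|^2w\,dx+C\int F^2w\,dx,
$$

with $C$ independent of small $\varepsilon_0$. For sufficiently small $\varepsilon_0$, the left side absorbs the last term.

Finally, let $f$ be a test function supported in $\{V\le\varepsilon_0\}$. Then $\tilde f$ is supported in $\{V\le2\varepsilon_0\}$, so we may take $F=\tilde f$. Since $V^{1-\alpha}$ is bounded and $V\,d\mu\asymp w\,dx$ on $M'$, inequality (4) gives Lemma 3.5. ∎

### A.3 The Bounded Solution Used in §4.2

Recall that $\int g\,d\mu=0$ and that $g=O(r^\beta)$ near each zero. The function $W=\sum_Ie^{-\beta\psi_I}$ is bounded and positive. Near $z_I$, the bounded increments of $\psi_I$, together with (11) and $\min v>0$, give

$$
PW-W\ge e^{-\beta\psi_I}\big(-\beta g_I+c\,\mathbb E_x(\Delta\psi_I)^2\big)\ge c\,r^\beta .
$$

Hence $|g|\le C(PW-W)+C'1_K$ for some compact $K\subset M$.

We use the splitting of Nummelin (1978). By Lemma 2.1, there are a small ball $B$ and $c_1>0$ for which

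$$
Q(x,dy)=P(x,dy)-c_1\,1_B(x)\,1_B(y)\,\mu(dy)
$$

is nonnegative. This kernel is symmetric with respect to $\mu$. It describes a walk that is killed with probability $c_1\mu(B)$ at each visit to $B$. Put $G_Q=\sum_kQ^k$, and enlarge $K$ to contain $B$.

By §3.1, the original walk visits $B$ infinitely often, so killing is certain. Thus $c_1\mu(B)\,G_Q1_B\equiv1$. By Lemma 2.1, a walk started in $K$ is killed within a fixed number of steps with probability bounded below. Thus $G_Q1_K$ is bounded.

Since $PW-QW$ is bounded and supported in $B$, we have $|g|\le C(QW-W)+C''1_K$. Applying $\sum_{k<L}Q^k$ and telescoping shows that $G_Q|g|$ is bounded. So $f=G_Qg$ is bounded and satisfies $f-Qf=g$. By symmetry,

$$
\int_Bf\,d\mu=\int g\,G_Q1_B\,d\mu=\frac1{c_1\mu(B)}\int g\,d\mu=0 .
$$

Therefore $Qf=Pf$, and $f-Pf=g$. ∎
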